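\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\intC}{\operatorname{int}C}

\begin{document}

\title{A Polynomial Smoothed Bound for Bregman $k$-Means and Its Application in Clustering Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-means method is widely used with Bregman divergences, yet a polynomial bound on its smoothed running time has been available only in Euclidean geometry. Whether that bound extends to losses such as the Kullback--Leibler divergence has been open since the work of Manthey and R\"oglin, whose bounds are exponential in $\sqrt{k}$ or in $kd$. This paper proves that it does. We require only that the divergence lie between two powers of the norm, with an upper constant that may diverge at the boundary of the domain. First, we show that this two-sided bound confines a cluster center involved in near ties to a thin set. Second, we order the data points so that the probabilities of many near ties multiply. Finally, we show that a long run cannot be explained by any bounded set of exceptional points. It follows that every fixed moment of the number of iterations is polynomial, in every dimension, for every number of clusters and for every initialization. The result covers the Kullback--Leibler, Itakura--Saito and $\beta$-divergences, including their singularities.
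\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} $k$-means method~\cite{lloyd} alternates between assigning each point to its best center and moving each center to the mean of its cluster. The second step is justified whenever the average loss is minimized at the mean. Under regularity conditions, the losses with this property are exactly the Bregman divergences, or equivalently the Fenchel--Young losses~\cite{bgw,qi}. This is the natural scope of the method~\cite{bmdg}. It includes word clustering with the Kullback--Leibler (KL) divergence~\cite{dhillon} and speech coding with the Itakura--Saito divergence~\cite{lbg}. How many iterations does the method need with these losses?

In the worst case it needs exponentially many, both for the squared Euclidean distance~\cite{vattani} and for all sufficiently smooth Bregman divergences~\cite{mr13}. Smoothed analysis~\cite{st} asks instead for the expected number after a small random perturbation of the input. Arthur, Manthey and R\"oglin~\cite{amr} proved that this number is polynomial for the squared Euclidean distance under Gaussian noise. For other Bregman divergences, the best bounds known to us are
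\begin{equation}\label{eq:old}
\mathrm{poly}\big(n^{\sqrt k},1/\sigma\big)\qquad\text{and}\qquad k^{kd}\,\mathrm{poly}(n,1/\sigma),
\end{equation}
for $n$ points in dimension $d$ and noise level $\sigma$~\cite{mr13}. The survey~\cite{survey} records the extension of the polynomial bound as an open problem.

There are two obstacles. In a slow iteration, a point that changes clusters is nearly tied between two centers, and both centers depend on that point. For a general divergence the tie is a nonlinear equation with no evident nondegeneracy. In addition, the divergences of greatest interest are singular at the boundary, and a point falls near the boundary too often for this event to be ignored in an expectation.

Our starting point is an idea of Qi, Gong and Li~\cite{qi}, who study the training of deep networks. They bound a Fenchel--Young loss from both sides by powers of the norm, conditions they call $\mathcal H(\psi)$-convexity and $\mathcal H(\Psi)$-smoothness, and thereby pass between losses, distances and gradients. We show that these two conditions also suffice for the smoothed analysis of $k$-means. The paper makes three contributions:
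\begin{itemize}
\item We prove a polynomial bound on the smoothed number of iterations for every divergence satisfying the two conditions, with smoothness allowed to deteriorate at the boundary. This replaces \eqref{eq:old} by $\mathrm{poly}(n,d,1/\sigma)$ for the KL divergence, the generalized I-divergence and the Itakura--Saito divergence under exponential perturbations.
\item We bound every fixed moment. To our knowledge this is new even for the squared Euclidean distance under Gaussian noise.
\item We treat a broad class of perturbations, which includes every bounded density on the unit cube.
\end{itemize}

\textbf{Organization}. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:frame} gives the model and the main result. Sections~\ref{sec:loss} and~\ref{sec:opt} study near ties and long runs, respectively. Section~\ref{sec:app} treats specific divergences, and Section~\ref{sec:conc} concludes. The proofs are collected in the appendix.

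\section{Related work}\label{sec:related}
Theoretical work on Bregman clustering concerns either the quality of solutions or the speed of the $k$-means method.

On the first question, there are approximation schemes for fixed $k$ away from the singularities~\cite{abs} and an $O(\log n)$-approximation for unrestricted KL clustering~\cite{cm}, a problem that is APX-hard~\cite{cl}. We make no claim about the quality of the local optimum reached.

On the second question, Arthur and Vassilvitskii~\cite{av} gave the first smoothed bound, which is polynomial in $n^k$. It was improved in~\cite{mr09}, made polynomial in~\cite{amr}, and carried over to Bregman divergences in the form \eqref{eq:old} in~\cite{mr13}. We borrow three ideas from this line. The graph of points that change clusters, and the recovery of an approximate center from those points, are the transition blueprints of~\cite{amr}. Discretizing centers by a net, and proving that distinct centers are far apart, go back to~\cite{mr09,amr}. Our comparison of two distant iterations is related to the pairing of moves used by Etscheid and R\"oglin for local maximum cuts~\cite{er}.

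The new ingredients are anti-concentration estimates that use the randomness of a center, an exposure order under which these estimates multiply, and an argument that removes exceptional points. Apart from an elementary identity, Lemma~\ref{lem:mean}, the proofs do not rely on results of the cited papers.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
\par\textit{1. }The domain $C\subset\mathbb R^d$ is compact and convex, with nonempty interior. The norm is Euclidean. The set $C_\delta$ consists of the points whose closed $\delta$-ball lies in $C$.
\par\textit{2. }The generator $\Phi$ is strictly convex and differentiable on $\intC$. Its Bregman divergence is
\[
S(x,c)=\Phi(x)-\Phi(c)-\langle\nabla\Phi(c),x-c\rangle .
\]
This is the Fenchel--Young loss $d_\Phi(x,\nabla\Phi(c))$. Expanding the definition gives
\begin{equation}\label{eq:three}
S(x,c)=S(x,c')+S(c',c)+\langle\nabla\Phi(c')-\nabla\Phi(c),x-c'\rangle .
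\end{equation}
\par\textit{3. }The data are $x_1,\dots,x_n\in\intC$. We identify a subset of $[n]$ with the corresponding data points.

\subsection{Lemmas}
The following risk decomposition holds because the linear terms cancel at the mean.
\begin{lemma}[\cite{bmdg}]\label{lem:mean}
If a nonempty finite set $P\subset\intC$ has mean $m$, then for every $c\in\intC$,
\[
\sum_{x\in P}S(x,c)=\sum_{x\in P}S(x,m)+|P|\,S(m,c),\qquad
\sum_{x\in P}S(x,m)=\sum_{x\in P}\Phi(x)-|P|\,\Phi(m).
\]
\end{lemma}

\subsection{Setting and basics}
Let $k\le n$. At time $t$ the method holds an assignment $\pi_t:[n]\to[k]$, with clusters $P_i^t$ and means $c_i^t$. Empty clusters are discarded. The assignment $\pi_{t+1}$ sends each $x$ to the label $i$ minimizing $S(x,c_i^t)$, with ties resolved by the smallest label. The method stops at the first $t$ with $\pi_{t+1}=\pi_t$.

For $c\ne c'$, the function $S(x,c)-S(x,c')$ is affine and nonconstant in $x$. Hence any two nonempty clusters produced by an assignment step are weakly separated by a hyperplane. We allow $\pi_1$ to be any assignment with this property, and let $T$ be the largest stopping time over all such $\pi_1$. In particular, the initial centers may be chosen adversarially after the data are seen.

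Write $R_t=\sum_x S(x,c^t_{\pi_t(x)})$ for the risk at time $t$.
\begin{lemma}\label{lem:descent}
The assignments of a run, up to its stopping time, are distinct, so $T\le n^n$. Moreover,
\begin{equation}\label{eq:drop}
R_t-R_{t+1}=\sum_x\Big[S(x,c^t_{\pi_t(x)})-\min_i S(x,c_i^t)\Big]+\sum_i|P_i^{t+1}|\,S(c_i^{t+1},c_i^t).
\end{equation}
\end{lemma}
See Appendix~\ref{app:descent}.

\section{Framework of smoothed Bregman clustering}\label{sec:frame}
\subsection{Problem formulation and main result}
Fix exponents $r\ge2$, $s\in(1,2]$ and $a\ge0$.
\begin{definition}[Regular generator]
For $\Lambda\ge1$, the generator $\Phi$ is \emph{$\Lambda$-regular} if $C$ has diameter at most $\Lambda$ and the following hold:
\begin{itemize}
\item \textit{Convexity}: $S(x,c)\ge\|x-c\|^r/\Lambda$ for all $x,c\in\intC$.
\item \textit{Interior smoothness}: $S(x,c)\le\Lambda\delta^{-a}\|x-c\|^s$ for all $\delta\in(0,1]$ and $x,c\in C_\delta$.
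\end{itemize}
\end{definition}
The first condition is $\mathcal H(\psi)$-convexity in the sense of~\cite{qi}. The second is $\mathcal H(\Psi)$-smoothness on each $C_\delta$. Both $\Phi$ and its gradient may be unbounded near the boundary.

\begin{definition}[Spread point]
For $\phi\ge1$, a random point is \emph{$\phi$-spread} if its law is at most $\phi\nu$, where $\nu$ is a mixture of uniform distributions on convex bodies $K\subseteq C$, each containing a ball of radius $1/\phi$.
\end{definition}
For example, if $C=[0,1]^d$ and $\phi\ge2$, every density bounded by $\phi$ qualifies. Section~\ref{sec:app} handles Gaussian and exponential noise. Throughout, put $N=\max\{n,d,\Lambda,\phi,10\}$.

\begin{proposition}[Polynomial smoothed complexity]\label{prop:main}
For every $p\ge1$ there is a constant $\omega=\omega(p,r,s,a)$ with the following property. If $\Phi$ is $\Lambda$-regular and $x_1,\dots,x_n$ are independent $\phi$-spread points, not necessarily identically distributed, then
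\[
\mathbb E[T^p]\le N^{\omega}.
\]
\end{proposition}
These hypotheses remain in force through Section~\ref{sec:opt}. Appendix~\ref{app:main} assembles the proof.

\subsection{Definitions of key terms}
\par\textit{Scales}. Put
\[
\kappa=\frac{s-1}{16r},\qquad L=\lceil4/\kappa\rceil,\qquad L'=2L(L+2).
\]
For a free parameter $0<\delta\le1/(4N)$, put
\[
\eps=\delta^A,\qquad \eta=\eps^{(s-1)/2},\qquad \rho=\eta^{1/(2r)}=\eps^{4\kappa}.
\]
Here $A=A(r,s,a)$ is a large constant. Absolute constants and $n,d,\Lambda,\phi$ are bounded by fixed powers of $1/\delta$. The proofs use finitely many inequalities of the form $\delta^{-c}\eps^{\alpha}\le\eps^{\alpha'}$, where $\alpha>\alpha'\ge0$ and $c$ depend only on $r,s,a$. We choose $A$ so that all of them hold.

\par\textit{Exchange Graph}. An exchange graph is a directed multigraph on a subset of $[k]$, without loops or isolated vertices, whose edges are distinct data points. For a vertex $i$, let
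\[
g_i=\text{indegree}(i)-\text{outdegree}(i),\qquad
z_i=\sum_{x\text{ enters }i}x-\sum_{x\text{ leaves }i}x .
\]
Degrees and connectivity otherwise refer to the undirected multigraph.

\par\textit{Plan}. A plan for an exchange graph consists of a set $H$ of \emph{anchored} vertices, a list $i_1,\dots,i_v$ of other vertices with $g_{i_l}\ne0$, and \emph{pivot} edges $y_1,\dots,y_v$. The pivot $y_l$ must meet $i_l$ and none of $i_1,\dots,i_{l-1}$. A vertex may be neither anchored nor listed. Let $D_l$ count the edges, other than $y_l$, that join $i_l$ to $H\cup\{i_1,\dots,i_{l-1}\}$. The \emph{weight} of the plan is
\[
W=e(H)+\sum_{l=1}^v\min\{D_l,d\},
\]
where $e(H)$ counts the edges inside $H$. For a graph with $m$ edges, the plan is \emph{admissible} if
\begin{equation}\label{eq:adm}
d|H|\le W/L\qquad\text{and}\qquad m\le3L'W.
\end{equation}
These notions depend only on the indices of the points. We fix one admissible plan for each graph that has one. We also fix an $\eps$-net $\mathcal N$ of $C$ with $|\mathcal N|\le(3\Lambda/\eps)^d\le\eps^{-2d}$.

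\par\textit{Coincidence}. Let $B,J\subseteq[n]$ be disjoint, with $J\ne\emptyset$. The coincidence $\mathcal E(B,J)$ is the union of five events:
\begin{itemize}
\item[(E1)] $J=\{y\}$ and $y\notin C_{\delta^4}$.
\item[(E2)] $\|\sum_{x\in B\cup J}\alpha_xx\|\le\delta^{5+3|J|/d}$ for some integers $|\alpha_x|\le n$ that do not all vanish on $J$.
\item[(E3)] $2\le|J|\le\lceil d/2\rceil+1$, and some point of $J$ is within $\delta^9$ of the affine hull of the others.
\item[(E4)] $|J|=3d$, and all points of $J$ are within $\delta^{21}$ of one hyperplane.
\item[(E5)] No subset of $J$ satisfies (E3), and some exchange graph with edge set $J$ has an admissible plan whose fixed version satisfies the following. Put $\hat c_i=z_i/g_i$ at listed vertices. For some choice of $\hat c_i\in\mathcal N$ at anchored vertices, all these centers lie in $\intC$, and every edge $x$ whose ends $i,j$ are both anchored or listed satisfies
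\begin{equation}\label{eq:tie}
|S(x,\hat c_i)-S(x,\hat c_j)|\le\eta,\qquad\|\hat c_i-\hat c_j\|\ge\delta^{23}.
\end{equation}
\end{itemize}
The event $\mathcal E(B,J)$ depends only on the points in $B\cup J$. The set $B$ will hold the points whose randomness has already been used.

\section{Loss function and perturbation}\label{sec:loss}
\subsection{Geometry of near ties}
The two power bounds have four geometric consequences.
\begin{proposition}\label{prop:geom}
Let all points and centers range over $\intC$, and let $v_0,v_1,\dots$ be real numbers.
\par 1. If $c,c'\in C_{2h}$ and $\|c-c'\|\le h\le1$, then $|S(x,c)-S(x,c')|\le5\Lambda^2h^{-a}\|c-c'\|^{s-1}$.
\par 2. For $c\ne c'$, the set $\{x:|S(x,c)-S(x,c')|\le\eta\}$ lies in a slab of width $\Lambda\eta/\|c-c'\|^{r-1}$.
\par 3. The set $\{c:|S(u_0,c)-v_0|\le\eta\}$ meets each ray from $u_0$ in a set of diameter at most $(2\Lambda\eta)^{1/r}$.
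\par 4. Let $j\ge1$, and suppose each of $u_0,\dots,u_j$ is at distance at least $h>0$ from the affine hull of the others. Let $V$ be the span of the vectors $u_e-u_0$. Then
\[
\{c:|S(u_e,c)-v_e|\le\eta\text{ for }e=0,\dots,j\}
\]
meets each translate of $V$ in a set of diameter at most $(2j\Lambda\eta/h)^{1/(r-1)}$.
\end{proposition}
See Appendix~\ref{app:geom}. Conclusions 3 and 4 remove the first obstacle. We hold the tied points and their competing centers fixed, and move the remaining center by means of a different data point.

\subsection{Probability of thin sets}
\begin{proposition}\label{prop:thin}
Let $y$ be $\phi$-spread, let $F\subseteq\mathbb R^d$ be a Borel set, and let $h>0$.
\par 1. $\Pr[y\notin C_h]\le N^3h$.
\par 2. If $F$ meets each translate of a subspace of dimension $j\ge1$ in a set of diameter at most $h$, then $\Pr[y\in F]\le(N^4h)^j$.
\par 3. If $F$ meets each ray from some fixed point in a set of diameter at most $h$, then $\Pr[y\in F]\le N^4\sqrt h$.
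\end{proposition}
See Appendix~\ref{app:thin}. Each constraint costs only a polynomial factor, even when $j$ is much smaller than $d$.

\section{Optimization by the $k$-means method}\label{sec:opt}
\subsection{Slow progress away from exceptional points}
For an integer $b\ge0$, define
\[
\tau_b(\delta)=N^{(2b+3)(r+1)}\,\delta^{-5a-4}\,\eps^{-r}.
\]
The exponent of $\delta$ in this threshold does not depend on $b$.
\begin{proposition}\label{prop:stall}
Let $B\subseteq[n]$, and suppose all points outside $B$ lie in $C_{\delta^4}$. A run of length at least $\tau_{|B|}(\delta)$ contains times $t<t'$ such that:
\par 1. The assignments $\pi_t$ and $\pi_{t'}$ are different, agree on $B$, and use the same labels.
\par 2. $R_t-R_{t'}\le\eps$, and $\|c_i^u-c_i^t\|\le\eps/n$ for all these labels $i$ and all $t\le u\le t'$.
\end{proposition}
See Appendix~\ref{app:stall}. This removes the second obstacle. The points of $B$ may lie arbitrarily close to a singularity, but they do not appear in the difference between $\pi_t$ and $\pi_{t'}$.

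\subsection{Convergence mechanism}
\begin{proposition}[Coincidences are rare]\label{prop:rare}
Conditionally on the points in $B$, the probability of $\mathcal E(B,J)$ is at most $5N^{2|B|}\delta^{|J|}$.
\end{proposition}
\begin{proposition}[Long runs force new coincidences]\label{prop:force}
For every $B\subseteq[n]$, if $T\ge\tau_{|B|}(\delta)$, then $\mathcal E(B,J)$ occurs for some nonempty $J\subseteq[n]\setminus B$.
\end{proposition}
These are proved in Appendices~\ref{app:rare} and~\ref{app:force}. One coincidence would give only a weak tail bound for $T$. However, Proposition~\ref{prop:force} can be applied again with $B\cup J$ in place of $B$. Repeating it gives a tail of order $\delta^q$ for any fixed $q$, at a threshold whose dependence on $\delta$ stays the same. This is why all moments are polynomial.

\section{Applications}\label{sec:app}
\begin{corollary}\label{cor}
Let $\sigma\in(0,1]$. An adversary chooses $n$ points, and each chosen point $\mu$ is perturbed independently. For every fixed $p$, we have $\mathbb E[T^p]\le\mathrm{poly}(n,d,1/\sigma)$ in each of the following cases. Below, $E$ has independent standard exponential coordinates.
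\par 1. The loss is the KL divergence on the simplex with $d+1$ outcomes, $\mu$ is any distribution, and the perturbed point is $(\mu+\sigma E)/(1+\sigma\|E\|_1)$.
\par 2. The generator is $\sum_if(x_i)$ on the positive orthant, with $f''(t)=t^{\beta-2}$ for a fixed $\beta\in\mathbb R$. The perturbed point is $\mu+\sigma E$, with $\mu\in[0,1]^d$. This includes the Itakura--Saito divergence $(\beta=0)$ and the generalized I-divergence $(\beta=1)$.
\par 3. The generator is $\sum_i|x_i|^\beta$ for a fixed $\beta>1$, and the perturbed point is Gaussian with mean $\mu\in[0,1]^d$ and covariance $\sigma^2I$.
\end{corollary}
See Appendix~\ref{app:cor}. The adversary may place every point on the boundary, and no relation between $n$ and $d$ is required.

\section{Conclusion}\label{sec:conc}
A Bregman divergence that lies between two powers of the norm gives a $k$-means method with polynomial smoothed complexity, even when the upper bound diverges polynomially at the boundary. This answers the question left open by~\cite{amr,mr13} for the standard divergences and perturbations of Corollary~\ref{cor}, and it bounds every fixed moment.

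Two limitations remain. We have not optimized the degree of the polynomial, and for the Euclidean first moment the degree in~\cite{amr} is smaller. Also, \cite{mr13} states its bounds for an abstract noise model defined by density and slab estimates, and we do not claim that every distribution in that model is spread.

\appendices
\section*{Appendix for Proofs}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
The first sum in \eqref{eq:drop} is the decrease due to reassignment. By Lemma~\ref{lem:mean}, the second is the decrease due to moving the centers. Every term is nonnegative.

Suppose $\pi_t=\pi_{t'}$ for some $t<t'$ up to the stopping time. Then no cluster is discarded between these times, and $R_t=R_{t+1}$. Strict convexity gives $c^{t+1}=c^t$, hence $\pi_{t+2}=\pi_{t+1}$. The run therefore stops by time $t+1$, so $t'=t+1$. But then it had already stopped at time $t$, a contradiction.

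\subsection{Proof of Proposition~\ref{prop:geom}}\label{app:geom}
Adding the lower bounds on $S(c,c')$ and $S(c',c)$ gives
\begin{equation}\label{eq:mono}
\langle\nabla\Phi(c)-\nabla\Phi(c'),c-c'\rangle\ge2\|c-c'\|^r/\Lambda .
\end{equation}

\noindent\textit{Proof of Conclusion 1}. Let $t=\|c-c'\|>0$ and $w=\nabla\Phi(c')-\nabla\Phi(c)$. The point $x'=c'+tw/\|w\|$ lies in $C_h$. By \eqref{eq:three} and smoothness,
\[
t\|w\|\le S(x',c)\le\Lambda h^{-a}(2t)^s,
\]
so $\|w\|\le4\Lambda h^{-a}t^{s-1}$. Applying \eqref{eq:three} at $x$ gives $|S(x,c)-S(x,c')|\le\Lambda h^{-a}t^s+\Lambda\|w\|$, which implies the claim.

\noindent\textit{Proof of Conclusion 2}. The difference is affine in $x$. By \eqref{eq:mono}, its gradient has norm at least $2\|c-c'\|^{r-1}/\Lambda$.

\noindent\textit{Proof of Conclusion 3}. Let $c,c'$ belong to the set, with $c$ between $u_0$ and $c'$. By \eqref{eq:three},
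\[
2\eta\ge S(u_0,c')-S(u_0,c)=S(c,c')+\langle\nabla\Phi(c)-\nabla\Phi(c'),u_0-c\rangle .
\]
If $c\ne c'$, then $u_0-c$ is a nonnegative multiple of $c-c'$, so the inner product is nonnegative. Hence $\|c-c'\|^r\le2\Lambda\eta$.

\noindent\textit{Proof of Conclusion 4}. Let $c,c'$ belong to the set, with $c-c'=\sum_{e=1}^j\lambda_e(u_e-u_0)$. The distance hypothesis gives $|\lambda_e|\le\|c-c'\|/h$. Since
\[
S(u_e,c)-S(u_0,c)=\Phi(u_e)-\Phi(u_0)-\langle\nabla\Phi(c),u_e-u_0\rangle,
\]
and likewise for $c'$, we have $|\langle\nabla\Phi(c)-\nabla\Phi(c'),u_e-u_0\rangle|\le4\eta$. Thus \eqref{eq:mono} yields $2\|c-c'\|^r/\Lambda\le4j\eta\|c-c'\|/h$.

\subsection{Proof of Proposition~\ref{prop:thin}}\label{app:thin}
Let $K\subseteq C$ be a convex body containing a ball of radius $1/\phi$ centered at $o$, and let $|\cdot|$ denote volume. In each case we bound a relative volume in $K$, average over $K$, and multiply by $\phi$. By convexity,
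\begin{equation}\label{eq:shrink}
(1-t)K+to\subseteq K_{t/\phi}\qquad(0\le t\le1).
\end{equation}

\noindent\textit{Proof of Conclusion 1}. Equation \eqref{eq:shrink} gives $|K\setminus K_h|\le d\phi h|K|$, a bound that is trivial if $\phi h>1$. Moreover, $K_h\subseteq C_h$.

\noindent\textit{Proof of Conclusion 2}. Let $Q$ be the $(d-j)$-dimensional volume of the orthogonal projection of $K$ along the subspace, with $Q=1$ if $j=d$. Fubini's theorem gives $|F\cap K|\le h^jQ$.

Take $t=1/(2d)$ in \eqref{eq:shrink}. The projection of the left side has volume at least $Q/2$. Above each of its points, the section of $K$ contains a $j$-dimensional ball of radius $1/(2d\phi)$, and hence a cube of side $1/(d^{3/2}\phi)$. Therefore $|F\cap K|/|K|\le2(d^{3/2}\phi h)^j$. The claim follows from $2d^{3/2}\phi^2\le N^4$.

\noindent\textit{Proof of Conclusion 3}. Use polar coordinates about the fixed point. A ray that meets $K_{\sqrt h}$ meets $K$ in an interval $[t_0,t_1]$ of length at least $\sqrt h$. Under the measure $t^{d-1}dt$, this interval has mass at least $t_1^{d-1}\sqrt h/d$. Its intersection with $F$ has mass at most $t_1^{d-1}h$. Hence $|F\cap K_{\sqrt h}|\le d\sqrt h\,|K|$. Adding the volume of $K\setminus K_{\sqrt h}$ gives $|F\cap K|/|K|\le2d\phi\sqrt h$.

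\subsection{Proof of Proposition~\ref{prop:stall}}\label{app:stall}
By convexity of $C$ and $n\le1/\delta$,
\begin{equation}\label{eq:deep}
\text{a cluster containing a point outside $B$ has its mean in }C_{\delta^5}.
\end{equation}
Let $b=|B|$, and let $\ell$ be the length of the run. The \emph{type} of a time $t$ records the restriction of $\pi_t$ to $B$, the set of points of $B$ whose cluster is contained in $B$, and the number of nonempty clusters. There are at most $(2k)^bk\le M:=N^{2b+1}$ types. Since $\ell\ge2M$ and the assignments are distinct, $B\ne[n]$.

Choose a data point $o$ outside $B$ and replace $\Phi$ by $S(\cdot,o)$. This leaves $S$ unchanged and ensures $0\le\Phi\le\Lambda^3\delta^{-5a}$ on $C_{\delta^5}$. By Lemma~\ref{lem:mean},
\[
R_t=\sum_x\Phi(x)-\sum_i|P_i^t|\,\Phi(c_i^t).
\]
The type determines the clusters contained in $B$. By \eqref{eq:deep}, the risks at two times of the same type therefore differ by at most $Q:=\delta^{-5a-4}$.

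Link each time to the next time of the same type, if there is one. There are at least $\ell-M\ge\ell/2$ links. Their lengths sum to at most $M\ell$, and their risk decreases sum to at most $MQ$. Thus fewer than $\ell/4$ links are longer than $4M$, and fewer than $\ell/4$ decrease the risk by more than $\Delta:=4MQ/\ell$. Choose a link $(t,t')$ in neither class.

Conclusion 1 follows from the definition of type, since labels are never restored. As $\ell\ge\tau_b(\delta)$ and $4MN\le N^{2b+3}$,
\[
\Delta\le\frac1\Lambda\Big(\frac{\eps}{4Mn}\Big)^r\le\eps .
\]
By \eqref{eq:drop} and the lower bound on $S$, each of the at most $4M$ steps moves each center by at most $(\Lambda\Delta)^{1/r}\le\eps/(4Mn)$. This proves Conclusion 2.

\subsection{Proof of Proposition~\ref{prop:rare}}\label{app:rare}
Let $m=|J|$ and $b=|B|$. We use Proposition~\ref{prop:thin} to bound the probability of each of the five events by $N^{2b}\delta^m$.

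\noindent\textit{Event (E1)}. The probability is at most $N^3\delta^4\le\delta$.

\noindent\textit{Event (E2)}. There are at most $(2n+1)^{m+b}\le N^{2b}\delta^{-2m}$ coefficient vectors. Fix one, choose $y\in J$ with $\alpha_y\ne0$, and condition on all other points. Then $y$ must lie in a ball of diameter $2\delta^{5+3m/d}$. This has probability at most $(2N^4\delta^5)^d\delta^{3m}\le\delta^{3m}$.

\noindent\textit{Event (E3)}. Fix $y\in J$ and condition on the others. Their affine hull has codimension $j\ge d-m+2\ge m-1\ge m/2$. The probability that $y$ is within $\delta^9$ of it is at most $(2N^4\delta^9)^j\le\delta^{2m}$. There are $m\le1/\delta$ choices of $y$.

\noindent\textit{Event (E4)}. Put $h=\delta^{21}$ and take the origin in $C$, so that we may restrict the offset of the hyperplane to $[-\Lambda,\Lambda]$. Discretize its unit normal to accuracy $h/\Lambda$ and its offset to accuracy $h$. All points of $J$ then lie in one of at most $(3\Lambda/h)^{2d}$ fixed slabs of width $6h$. By independence, the probability is at most
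\[
(3\Lambda/h)^{2d}(6N^4h)^{3d}\le(N^{18}h)^d\le\delta^{3d}.
\]

\noindent\textit{Event (E5)}. Fix the graph, its plan and the net points. Expose the non-pivot points first, followed by $y_1,\dots,y_v$ in order.

An edge inside $H$ is not a pivot. By \eqref{eq:tie} and Conclusion 2 of Proposition~\ref{prop:geom}, it must lie in a fixed slab of width $\Lambda\eta\delta^{-23(r-1)}\le\rho$. These conditions are independent, and each has probability at most $N^4\rho\le\rho^{1/4}$.

Now condition on everything exposed before $y_l$. No later pivot meets $i_l$, so all other edges at $i_l$ are known. The centers of $H\cup\{i_1,\dots,i_{l-1}\}$ are known too, because none of $y_l,\dots,y_v$ meets an earlier listed vertex. Thus
\[
\hat c_{i_l}=(\pm y_l+w)/g_{i_l}
\]
for a known vector $w$. Moreover, \eqref{eq:tie} imposes $D_l$ conditions $|S(u_e,\hat c_{i_l})-v_e|\le\eta$, with known data points $u_e$ and known values $v_e$. The map from $\hat c_{i_l}$ to $y_l$ sends rays to rays and translates of a subspace to translates of that subspace. It multiplies distances by at most $n$.

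If $D_l=1$, Conclusion 3 of Proposition~\ref{prop:geom} confines $y_l$ to a set whose radial sections have diameter at most $n(2\Lambda\eta)^{1/r}\le\rho$. This has probability at most $N^4\sqrt\rho\le\rho^{1/4}$.

If $D_l\ge2$, retain $j+1$ of the conditions, where
\[
j=\min\{D_l-1,\lceil d/2\rceil\}\ge\tfrac12\min\{D_l,d\}.
\]
If the retained points satisfy (E3), then (E5) has already failed. Otherwise Conclusion 4 applies with $h=\delta^9$. It confines $y_l$ to a set whose sections parallel to a $j$-dimensional subspace have diameter at most $n(2d\Lambda\eta\delta^{-9})^{1/(r-1)}\le\rho$. This has probability at most $(N^4\rho)^j\le\rho^{j/2}\le\rho^{\min\{D_l,d\}/4}$.

Multiplying the conditional bounds gives $\rho^{W/4}=\eps^{\kappa W}$. There are at most $\eps^{-2d|H|}\le\eps^{-\kappa W/2}$ choices of net points, by \eqref{eq:adm}. Each graph therefore contributes at most $\eps^{\kappa W/2}\le\eps^{\kappa m/(6L')}$. There are at most $k^{2m}\le\delta^{-2m}$ graphs, so the total is at most $\delta^m$ once $A\ge18L'/\kappa$.

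\subsection{Proof of Proposition~\ref{prop:force}}\label{app:force}
Suppose that none of (E1)--(E4) occurs for any nonempty $J\subseteq[n]\setminus B$. We show that (E5) occurs for some such $J$.

\noindent\textit{Step 1: separation}. Let $P,P'$ be distinct nonempty clusters at the same time, with $P\not\subseteq B$. We claim that their means are at least $\delta^{22}$ apart.

Suppose not. A hyperplane separates the clusters, and both means are within $\delta^{22}$ of it. Each cluster lies on one side, so all their points are within $n\delta^{22}\le\delta^{21}$ of it. Since (E4) fails, the nonempty set $J=(P\cup P')\setminus B$ has fewer than $3d$ points. But then
\[
\Big\||P'|\sum_{x\in P}x-|P|\sum_{x\in P'}x\Big\|\le n^2\delta^{22}\le\delta^{14}\le\delta^{5+3|J|/d},
\]
which is (E2).

\noindent\textit{Step 2: near ties}. Since (E1) fails, Proposition~\ref{prop:stall} provides times $t<t'$. Draw an edge $x$ from $\pi_t(x)$ to $\pi_{t'}(x)$ whenever these labels differ. Let $\Gamma$ be a connected component containing an edge. No edge belongs to $B$.

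Choose any points $\hat c_i$ with $\|\hat c_i-c_i^t\|\le\eps$ at the vertices of $\Gamma$. We claim that they lie in $\intC$ and satisfy \eqref{eq:tie} on every edge.

The cluster of each vertex $i$ contains a point outside $B$ at time $t$ or $t'$. By \eqref{eq:deep}, both $\hat c_i$ and all $c_i^u$ with $t\le u\le t'$ therefore lie in $C_{2\delta^6}$. For an edge $x$ from $i$ to $j$, Step 1 gives $\|\hat c_i-\hat c_j\|\ge\delta^{22}-2\eps\ge\delta^{23}$. Equation \eqref{eq:drop} and the definition of $\pi_{t'}$ give, respectively,
\[
S(x,c_i^t)\le S(x,c_j^t)+\eps,\qquad S(x,c_j^{t'-1})\le S(x,c_i^{t'-1}).
\]
Each of these centers is within $2\eps$ of the corresponding $\hat c$. Conclusion 1 of Proposition~\ref{prop:geom}, with $h=\delta^6$, yields
\[
|S(x,\hat c_i)-S(x,\hat c_j)|\le\eps+10\Lambda^2\delta^{-6a}(2\eps)^{s-1}\le\eta .
\]

\noindent\textit{Step 3: approximate centers}. At every vertex of $\Gamma$,
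\[
z_i=|P_i^{t'}|c_i^{t'}-|P_i^t|c_i^t=g_ic_i^t+|P_i^{t'}|(c_i^{t'}-c_i^t),
\]
so $\|z_i-g_ic_i^t\|\le\eps$. In Step 2 we may thus take $\hat c_i=z_i/g_i$ whenever $g_i\ne0$, and we may always take a net point. Three facts follow.
\begin{itemize}
\item[(a)] A vertex of degree at most $L'd$ has $g_i\ne0$. Otherwise $\|z_i\|\le\eps\le\delta^{5+3L'}$, and its edges satisfy (E2).
\item[(b)] No vertex has degree one. If $x$ were the only edge at $i$, with other end $j$, we could take $\hat c_i=x$. Then \eqref{eq:tie} would give $S(x,\hat c_j)\le\eta$, hence $\|\hat c_i-\hat c_j\|\le(\Lambda\eta)^{1/r}<\delta^{23}$.
\item[(c)] If all degrees are at most $L'd$, there are at least three vertices. With only two, we would have $z_i/g_i=z_j/g_j$, contrary to \eqref{eq:tie}.
\end{itemize}

\noindent\textit{Step 4: an admissible plan}. Suppose first that some vertex set $H$ spans more than $Ld|H|$ edges. Take the graph formed by these edges and anchor all its vertices. This plan has weight equal to the number of edges and is admissible. We adopt the convention that the fully anchored plan is the fixed plan of every graph for which it is admissible. Step 2, with net points as centers, then gives (E5).

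We may now assume that every set of $v$ vertices spans at most $Ldv$ edges. By Steps 2 and 3, every plan for $\Gamma$ has centers satisfying \eqref{eq:tie}. It suffices to show that $\Gamma$ has an admissible plan. Let $m$ be its number of edges, and let $H$ consist of the vertices of degree greater than $L'd$. By (a), all other vertices may be listed.

\textit{Case $H=\emptyset$}. By (c), some vertex has degree at most $2m/3$. Root a spanning tree there. List the other vertices with children before parents, and take the edge to the parent as the pivot. Every edge that avoids the root is counted in some $D_l$. Since $D_l\le L'\min\{D_l,d\}$, we get $m/3\le\sum_lD_l\le L'W$. The plan is admissible.

\textit{Case $H\ne\emptyset$}. Let $u$ be the number of components of $\Gamma-H$. For each component, choose one edge to $H$ and a spanning tree rooted at the end of that edge. List all vertices outside $H$, with children before parents. The pivot of a root is its chosen edge to $H$, and every other pivot is the edge to the parent.

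Put $W_0=\sum_l\min\{D_l,d\}$. Every edge not inside $H$ is counted in exactly one $D_l$, except for the $u$ chosen edges. By (b), each root has a second edge, which is counted within its own component. Hence $u\le W_0$, and
\[
m=e(H)+\sum_lD_l+u\le(L'+1)W\le3L'W.
\]

Let $U=\{i_l:D_l\ge d\}$. At least $L'd|H|/2$ edges meet $H$. Each either lies inside $H\cup U$ or joins $H$ to a listed vertex outside $U$. Consequently,
\[
\tfrac12L'd|H|\le Ld(|H|+|U|)+\sum_{l:\,i_l\notin U}D_l+u\le Ld|H|+(L+1)W_0 .
\]
Since $L'/2-L=L(L+1)$, this gives $d|H|\le W_0/L\le W/L$. Both conditions in \eqref{eq:adm} hold, so (E5) occurs.

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}
Fix an integer $q\ge1$ and suppose $T\ge\tau_q(\delta)$. Start with $B_0=\emptyset$. While $|B_{l-1}|<q$, Proposition~\ref{prop:force} gives a nonempty $J_l$, disjoint from $B_{l-1}$, for which $\mathcal E(B_{l-1},J_l)$ occurs. Put $B_l=B_{l-1}\cup J_l$. The process ends after at most $q$ rounds, with total size $m\ge q$.

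Fix such a sequence of index sets. The events of the first $l-1$ rounds depend only on the points in $B_{l-1}$. By Proposition~\ref{prop:rare}, all the events occur with probability at most $(5N^{2q})^q\delta^m$. There are at most $(2n)^m$ sequences of total size $m$. As $2n\delta\le1/2$, summing over $m\ge q$ gives
\begin{equation}\label{eq:tail}
\Pr[T\ge\tau_q(\delta)]\le2(5N^{2q})^q(2N\delta)^q .
\end{equation}

Write $\tau_q(\delta)=N^{(2q+3)(r+1)}\delta^{-A'}$, where $A'=5a+4+rA$ does not depend on $q$. Choose $q=\lceil pA'\rceil+1$ and $\delta_j=2^{-j}/(4N)$. Then
\[
\mathbb E[T^p]\le\tau_q(\delta_0)^p+\sum_{j\ge0}\tau_q(\delta_{j+1})^p\,\Pr[T\ge\tau_q(\delta_j)].
\]
The first term is $N^{O(1)}$. By \eqref{eq:tail}, the $j$th summand is at most $N^{O(1)}\delta_j^{\,q-pA'}\le N^{O(1)}2^{-j}$. The implied constants depend only on $p,r,s,a$, which proves the proposition.

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
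\noindent\textit{The perturbations}. In each case, conditionally on a scalar $Z$, the perturbed point is uniform on a convex body $K(Z)$ that increases with $Z$:
\begin{itemize}
\item In Case 1, $Z\sim\mathrm{Gamma}(d+1)$ and $K(Z)=\mu+\frac{\sigma Z}{1+\sigma Z}(C-\mu)$. Here $C$ is the simplex, whose affine hull we identify isometrically with $\mathbb R^d$.
\item In Case 2, $Z\sim\mathrm{Gamma}(d+1)$ and $K(Z)=\mu+\{w\ge0:\|w\|_1\le\sigma Z\}$.
\item In Case 3, $Z$ has the chi distribution with $d+2$ degrees of freedom, and $K(Z)$ is the ball of radius $\sigma Z$ about $\mu$.
\end{itemize}
Each $K(1)$ contains a ball of radius $\sigma/(4d)$. For $Z\le1$, the uniform law on $K(Z)$ is at most $Z^{-d}$ times the uniform law on $K(1)$. Moreover, $\mathbb E Z^{-d}$ equals $1/d!$ or $2^{-d/2}/\Gamma(d/2+1)$, and both are at most one. The law of the point is therefore at most twice a mixture of uniform laws on bodies $K(Z)$ with $Z\ge1$.

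Both distributions of $Z$ have exponential tails. Hence there is $Z_0=\mathrm{poly}(n,d)\ge1$ such that all $n$ scalars are at most $Z_0$, except with probability $n^{-pn}/2$. Since $T\le n^n$, the exceptional event contributes at most one to $\mathbb E[T^p]$. Conditioning on its complement preserves independence and at most doubles each law. The points are then $(4d/\sigma)$-spread in the simplex, in $[0,1+Z_0]^d$, or in $[-Z_0,1+Z_0]^d$, respectively.

\noindent\textit{The generators}. On these domains each generator is $\Lambda$-regular with $\Lambda=\mathrm{poly}(n,d)$.

In Case 1, the Hessian is the restriction of $\mathrm{diag}(1/x_i)$. It is at least the identity, and at most $2/\delta$ times the identity on $C_\delta$. So we take $(r,s,a)=(2,2,1)$.

In Case 2 with $\beta\le2$, we have $f''\ge(1+Z_0)^{\beta-2}$ throughout and $f''\le\delta^{\beta-2}$ on the coordinates of $C_\delta$. So we take $(r,s,a)=(2,2,2-\beta)$.

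In Cases 2 and 3 with $\beta>2$, the second derivative is polynomially bounded. Integrating it twice shows that each coordinate contributes at least a constant times $|x_i-c_i|^\beta$ to $S$. So we take $(r,s,a)=(\beta,2,0)$.

In Case 3 with $\beta\le2$, the derivative of $|t|^\beta$ is $(\beta-1)$-H\"older and increases at rate at least $\beta(\beta-1)(1+Z_0)^{\beta-2}$. So we take $(r,s,a)=(2,\beta,0)$.

Passing between the $\ell_\beta$ and Euclidean norms costs a fixed power of $d$. Proposition~\ref{prop:main} now applies in every case.

\end{document}
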